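# Optimal Communication and Computation under Second-order Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $\mu$-strongly convex average of $n$ functions, held by a master and $n-1$ local nodes, under $\delta$-second-order similarity. We prove that reducing the function gap from $\Delta$ to $\varepsilon$ takes

$$\Theta\Big(n+\frac{n\log(\Delta/\varepsilon)}{\log(1+n^{1/4}\sqrt{\mu/\delta})}\Big)$$

communications, under both average and component similarity. Our algorithm, AccTVRS, attains this rate under average similarity. If the master's function is $L$-smooth, its gradient complexity is of the same order plus $\sqrt{L/\mu}\log(\Delta/\varepsilon)$. This is optimal, and it replaces the $\tilde O(\sqrt{nL/\mu})$ term of AccSVRS. Our lower bound holds under component similarity for randomized algorithms with no linear-span restriction. It also holds when nodes compute without limit and send arbitrary messages of $O(d)$ bits in dimension $d$. These results answer both questions left open by Lin, Han, Ye and Zhang.

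## 1 Introduction

In distributed learning, moving information between machines often costs more than processing it. We study this cost for the centralized problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the master holds $f_1$ and node $i$ holds $f_i$. The average is $\mu$-strongly convex, but the components may be non-convex. A *contact* is one exchange between the master and one node, and the communication complexity is the number of contacts.

When the nodes have similar data, each difference $f_i-f$ is much smoother than $f_i$. Component second-order similarity (SS) asks that every difference be $\delta$-smooth. Average similarity (AveSS) asks this only in mean square. Throughout, $\Delta$ bounds the initial gap, $\varepsilon$ is the target error, and

$$\iota:=\log\frac\Delta\varepsilon,\qquad \chi:=n^{1/4}\sqrt{\frac\mu\delta},\qquad N_*:=n+\frac{n\,\iota}{\log(1+\chi)}.$$

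For $\delta\ge\sqrt n\mu$ we have $N_*=\Theta(n^{3/4}\sqrt{\delta/\mu}\,\iota)$. Otherwise $N_*=\Theta\big(n+n\iota/(1+\log(\sqrt n\mu/\delta))\big)$.

With full participation, Kovalev et al. [9] use $O(n\sqrt{\delta/\mu}\,\iota)$ contacts. Khaled and Jin [7] lowered the power of $n$ by sampling nodes. Lin, Han, Ye and Zhang [12, Theorem 3.6] then proved the bound $O((n+n^{3/4}\sqrt{\delta/\mu})\iota)$ for AccSVRS under AveSS. They also proved an $\Omega(N_*)$ lower bound for a class of linear-span methods.

Three issues remain, and the first two are posed in the conclusion of [12].

1. The gradient complexity of AccSVRS contains $\sqrt{nL/\mu}$ and extra logarithms. Can communication and gradient calls be optimal together?
2. The hard instance of [12], rescaled to satisfy $\delta$-SS, gives only $\sqrt{n\delta/\mu}$ in place of $n^{3/4}\sqrt{\delta/\mu}$. Does SS allow a faster method?
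3. The two bounds of [12] differ when $\delta\ll\sqrt n\mu$, and the lower bound restricts both the queries and the choice of nodes.

### 1.1 Main Contributions

We settle all three issues. Table 1 gives a comparison.

- First, we give a method that uses $O(N_*)$ contacts and $O(N_*+\sqrt{L/\mu}\,\iota)$ gradient calls under AveSS. Compared with AccSVRS, this saves up to a factor $\sqrt n$ in gradient calls and up to a factor $\log n$ in contacts. Under SS, the contacts fit into $O(\sqrt{\delta/\mu}\,\iota)$ parallel rounds.
- Second, we prove that $\Omega(N_*)$ contacts are necessary under SS, with adaptive node selection and unrestricted queries. The construction also shows that our gradient bound, and our round bound under SS, are optimal.
- Third, we determine the gradient complexity of strongly convex averages of individually $L$-smooth, possibly non-convex functions. The rate $n^{3/4}\sqrt{L/\mu}$ of Katyusha X [1] cannot be improved when $L\ge\sqrt n\mu$.

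**Table 1.** Complexity of problem (1), with constants omitted. Gradient counts assume that $f_1$ is $L$-smooth.

| Result | Contacts | Gradient calls | Setting |
|---|---|---|---|
| AccExtragradient [9] | $n\sqrt{\delta/\mu}\,\iota$ | $(n\sqrt{\delta/\mu}+\sqrt{L/\mu})\iota$ | SS for $f_1$ |
| AccSVRS [12] | $(n+n^{3/4}\sqrt{\delta/\mu})\iota$ | $\tilde O\big(n+n^{3/4}(\sqrt{\delta/\mu}+\sqrt{L/\delta})+\sqrt{nL/\mu}\big)$ | AveSS |
| **Theorems 3.2, 3.3** | $N_*$ | $N_*+\sqrt{L/\mu}\,\iota$ | AveSS |
| Lower bound [12] | $N_*$ | – | AveSS, linear span, fixed sampling |
| **Theorem 4.4, Corollary 4.5** | $N_*$ | $N_*+\sqrt{L/\mu}\,\iota$ | SS, randomized and adaptive |

### 1.2 Related Work

**Gradient sliding and similarity.** Sliding [11] evaluates the cheap part of an objective more often than the expensive part. Our inner step is the accelerated extragradient step of [9], which belongs to the Monteiro–Svaiter family [14]. Sampled versions without variance reduction appear in [3, 5]. For minimax problems, Zhou, Ye and Luo [23] use mini-batches to balance contacts, rounds and gradient calls.

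Wang [20] analyzes a mini-batch AccSVRS with a separate similarity constant for the master, a distinction we adopt. For ill-conditioned problems under SS, that guarantee needs order $n^{1/4}\sqrt{\delta/\mu}\,\iota$ rounds if the number of contacts is to stay optimal.

**Lower bounds.** Arjevani and Shamir [2] prove multi-round bounds under a structural assumption on local computation, and an information-theoretic bound for one round. Wang [20] allows adaptive node selection under AveSS but keeps a span restriction. The $n^{3/4}$ bounds for finite sums in [22, 4], and for minimax problems in [18], use average smoothness.

The closest result under individual smoothness is due to Peng, Tang and Jia [17]. For $L\le\sqrt n\mu$ they obtain the analogue of $N_*$ for randomized first-order methods, with a matching algorithm for smooth problems. Their bound for larger $L/\mu$ concerns Polyak–Łojasiewicz objectives and does not cover strongly convex ones. We share their principle of spreading each hidden direction over many components at relative strength $n^{-1/2}$. Their nonlinear gates are replaced here by a quadratic construction and a count of subsequences.

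## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The minimizer of $f$ is $x_*$, and $f_*=f(x_*)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. All $f_i$ are differentiable, and $p_i:=f_i-f$. A *round* is a set of simultaneous contacts with distinct nodes.

**Definition 2.1.** The $f_i$ satisfy *$\delta$-SS* if every $p_i$ is $\delta$-smooth. They satisfy *$\delta$-AveSS* if

$$\frac1n\sum_{i=1}^n\|\nabla p_i(x)-\nabla p_i(y)\|^2\le\delta^2\|x-y\|^2\qquad\text{for all }x,y.$$

SS implies AveSS. Hence an upper bound under AveSS and a lower bound under SS each apply to both classes.

We fix $\delta_1\in[\delta,\sqrt n\delta]$ such that $p_1$ is $\delta_1$-smooth. One may take $\delta_1=\sqrt n\delta$ under AveSS and $\delta_1=\delta$ under SS.

## 3 Algorithm and Theory

This section uses the following hypothesis. The proofs are in Appendix B.

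**Assumption 1.** The $f_i$ satisfy $\delta$-AveSS, $f$ is $\mu$-strongly convex with $\delta\ge\mu>0$, and $f(0)-f_*\le\Delta$.

### 3.1 One-epoch Version: TVRS

An epoch of Tapered Variance-Reduced Sliding (TVRS) imitates a proximal step on $f$ from an anchor $w$. It has three ingredients.

**Variance reduction.** After collecting $\nabla f(w)$, the master uses the SVRG estimator [6]

$$G(x)=\nabla f(w)+\frac1b\sum_{r=1}^b\big[\nabla f_{i_r}(x)-\nabla f_{i_r}(w)\big].$$

Every evaluation draws fresh independent uniform indices. By AveSS,

$$\mathbb E\,G(x)=\nabla f(x),\qquad \mathbb E\|G(x)-\nabla f(x)\|^2\le\frac{\delta^2}{b}\|x-w\|^2.\tag{2}$$

**Accelerated sliding.** An epoch of AccSVRS solves about $n$ local problems. We use momentum and mini-batches inside the epoch, as Murata and Suzuki [15] do for convex finite sums. This leaves only $O(\sqrt n)$ local problems, and $O(n^{1/4})$ under SS.

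**Tapered regularization.** The variance bound in (2) is a multiple of $\|x-w\|^2$. We add such a term to $f$ and lower its coefficient after every step. Each decrease cancels the variance of that step, and the coefficient is zero when the epoch ends.

> **Algorithm 1: TVRS$(w,m,b)$**
>
> Set $\ell=4\delta_1$, $\eta=5\delta^2/(\ell b)$, $\lambda_t=(m-t)\eta$, $A_0=0$, $B_0=1$ and $y_0=z_0=w$. Collect $\nabla f(w)$. For $t=1,\dots,m$:
>
> 1. Let $a_t>0$ solve $\ell a_t^2=(A_{t-1}+a_t)(1+\mu A_{t-1})$. Set $A_t=A_{t-1}+a_t$, $\sigma_t=\mu+\lambda_{t-1}$ and $B_t=B_{t-1}+a_t\sigma_t$.
> 2. Set $x_t=(A_{t-1}y_{t-1}+a_tz_{t-1})/A_t$.
> 3. At the master, find an approximate minimizer $y_t$ of
> $$P_t(y)=f_1(y)+\langle G(x_t)-\nabla f_1(x_t),y\rangle+\tfrac{\lambda_{t-1}}2\|y-w\|^2+\tfrac\ell2\|y-x_t\|^2.$$
> 4. Set $g_t=G(y_t)+\lambda_{t-1}(y_t-w)$ and $z_t=(B_{t-1}z_{t-1}+a_t\sigma_ty_t-a_tg_t)/B_t$.
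>
> Output $(y_m,z_m)$.

Step 3 may use any deterministic solver that guarantees

$$\|\nabla P_t(y_t)\|\le\delta_1\|y_t-x_t\|.\tag{3}$$

Since $f_1=f+p_1$, the function $P_t$ is $3\delta_1$-strongly convex. Its exact minimizer therefore exists and satisfies (3).

**Lemma 3.1.** *Suppose Assumption 1 and (3) hold. The deterministic number $\Lambda:=B_m/A_m-\mu$ satisfies $0<\Lambda\le 1/A_m+m\eta$. For every fixed $u$,*

$$\mathbb E\Big[f(y_m)+\frac{\Lambda+\mu}2\|z_m-u\|^2\Big]\le f(u)+\frac\Lambda2\|w-u\|^2.\tag{4}$$

The exact minimizer of $f+\frac\Lambda2\|\cdot-w\|^2$ satisfies the same inequality in place of both $y_m$ and $z_m$. No error term is left over, so acceleration will cost no extra logarithm.

### 3.2 Acceleration Version: AccTVRS

As in [1, 12], we add momentum between epochs.

> **Algorithm 2: AccTVRS$(m,b,J)$**
>
> Let $\tau\in(0,1)$ solve $\Lambda\tau^2=\mu(1-\tau)$, and set $\bar y_0=v_0=0$. For $j=0,\dots,J-1$:
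>
> 1. $w_j=(1-\tau)\bar y_j+\tau v_j$.
> 2. $(\bar y_{j+1},\bar z_{j+1})=\mathrm{TVRS}(w_j,m,b)$.
> 3. $v_{j+1}=\bar y_j+\frac{1-\tau+\tau^2}{\tau}(\bar z_{j+1}-\bar y_j)$.
>
> Output $\bar y_J$.

The sequence $A_t$ depends only on $\ell$ and $\mu$, so it can be used to choose $m$.

**Theorem 3.2.** *Suppose Assumption 1 and (3) hold, and $0<\varepsilon\le\Delta/2$. Set*

$$\theta=\max\Big\{\frac\delta{\sqrt n},\frac{\mu\varepsilon}\Delta\Big\},\quad m=\min\Big\{t:A_t\ge\frac1\theta\Big\},\quad b=\Big\lceil\frac nm\Big\rceil,\quad J=\Big\lceil\frac{\log(2\Delta/\varepsilon)}{\log(1+\sqrt{\mu/\Lambda})}\Big\rceil.$$

*Then $\mathbb Ef(\bar y_J)-f_*\le\varepsilon$. Every run uses $O(N_*)$ contacts in $O(\sqrt{\delta_1/\mu}\,\iota)$ rounds.*

### 3.3 Gradient Complexity under Smoothness

Theorem 3.2 does not require any $f_i$ to be smooth. When $f_1$ is smooth, we can also count the work spent on (3).

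**Theorem 3.3.** *In the setting of Theorem 3.2, let $f_1$ be $L$-smooth. Then AccTVRS can be implemented with $O(N_*+\sqrt{L/\mu}\,\iota)$ component gradient calls, summed over the master and all nodes.*

## 4 Lower Bound

We now show that these guarantees cannot be improved under SS. The proofs are in Appendix C.

### 4.1 Definition of Algorithms

A call to the proximal incremental first-order oracle (PIFO) of node $i$ at $(x,\gamma)$ returns $f_i(x)$, $\nabla f_i(x)$ and the minimizer of $f_i+\frac1{2\gamma}\|\cdot-x\|^2$. The minimizer is omitted if it does not exist or is not unique.

**Definition 4.1.** Fix an integer budget $M\ge1$. The master knows $f_1$, a random seed and all earlier replies. From these it either selects the next node $i_t$ or stops and outputs a point. All rules are measurable and otherwise arbitrary. We consider two models of a contact.

- *Oracle model.* The master makes up to $M$ adaptive PIFO calls to node $i_t$, at any points, and receives exact answers.
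- *Bit model.* Node $i_t$ sees all of $f_{i_t}$ and everything the master knows. It returns any string of $Md$ bits.

The oracle model contains AccTVRS and the class studied in [12]. The bit model places no restriction on local computation.

### 4.2 The Construction and Results

We start from Nesterov's chain quadratic and separate odd and even links, as in [2, 21]. We then share each link among about $n/2$ nodes, each with its own random rotation and its own output block. The resulting maps are randomly rotated, truncated creation operators of a full Fock space.

Let $n\ge3$ and $s=\lfloor(n-1)/2\rfloor$, so that $s\ge n/4$. Put $\mathcal G_k=\{2,\dots,s+1\}$ for odd $k$ and $\mathcal G_k=\{s+2,\dots,2s+1\}$ for even $k$. For positive integers $K$ and $D$, let $D_k=s^{k-1}D$. The variable has $K$ layers:

$$x=(x^1,\dots,x^K),\qquad x^k=(x^{k,i})_{i\in\mathcal G_k}\in\mathbb R^{D_{k+1}},\qquad x^{k,i}\in\mathbb R^{D_k}.$$

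Thus $d\le Ks^KD$.

For $k\le K$ and $i\in\mathcal G_k$, draw independent Haar rotations $U_{k,i}\in SO(D_k)$. Let $V_{k,i}:\mathbb R^{D_k}\to\mathbb R^{D_{k+1}}$ apply $U_{k,i}$ and place the result in block $i$. For fixed $k$ these isometries have orthogonal ranges, so $W_k=s^{-1/2}\sum_{i\in\mathcal G_k}V_{k,i}$ is also an isometry.

Define $q\in(0,1)$ and $c,\rho>0$ by

$$\frac{(1-q)^2}{q}=\frac{2n\mu}{\sqrt s\,\delta},\qquad c=\frac\mu{(1-q)^2},\qquad \rho^2=\frac{2\Delta}{c(1-q)}.$$

With the constant vector $x^0:=(1-q)\rho e_1/q\in\mathbb R^D$, set

$$\begin{aligned}Q(x)&=\frac{c(1-q)}2\big(\|x^1\|^2+\rho^2\big)+\frac c2\sum_{k=2}^K\big(\|x^k\|^2+q^2\|x^{k-1}\|^2\big),\\ f_i(x)&=Q(x)-\frac\delta2\sum_{k\le K:\ i\in\mathcal G_k}\langle x^k,V_{k,i}x^{k-1}\rangle.\end{aligned}\tag{5}$$

The master's function $f_1=Q$ is not random. Write $\bar u=W_K\cdots W_1e_1$, which is a unit vector.

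**Proposition 4.2.** *Let $\delta\ge\mu$. For every choice of rotations, the $f_i$ satisfy $\delta$-SS and are $2\delta$-smooth. Their average is $\mu$-strongly convex, with $f_*=0$ and $f(0)=\Delta$. If $x^K$ is a multiple of a unit vector $a$, then*

$$f(x)\ge\frac\Delta2\,q^{2K-2}\big(1-\langle a,\bar u\rangle^2\big).\tag{6}$$

An accurate output must therefore be correlated with $\bar u$. For a *word* $\omega=(j_1,\dots,j_K)\in\mathcal G_1\times\dots\times\mathcal G_K$, let $u_\omega=V_{K,j_K}\cdots V_{1,j_1}e_1$. These $s^K$ vectors are orthonormal, and

$$\bar u=s^{-K/2}\sum_\omega u_\omega.\tag{7}$$

The key lemma says that finding $u_\omega$ requires contacting $j_1,\dots,j_K$ in this order, though not necessarily consecutively.

**Lemma 4.3.** *There is $C=C(n,K,T,M)$ such that the following holds for all $D\ge C$. Let a deterministic algorithm in either model contact $i_1,\dots,i_T$ and then compute a unit vector $a\in\mathbb R^{D_{K+1}}$. For every word $\omega$,*

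$$\mathbb E\big[\langle a,u_\omega\rangle^2\,\mathbf 1\{\omega\text{ is not a subsequence of }(i_1,\dots,i_T)\}\big]\le C/D.$$

A sequence of length $T$ has at most $\binom TK$ subsequences of length $K$. This is a small fraction of all words unless $T=\Omega(sK)$, which leads to the theorem.

**Theorem 4.4.** *Let $n\ge3$, $\delta\ge\mu>0$, $0<\varepsilon\le\Delta/64$ and $M\ge1$. For a suitable $K$ and all sufficiently large $D$, the following holds in either model. Any algorithm achieving $\mathbb Ef(\hat x)-f_*\le\varepsilon$ on all instances (5) makes at least $N_*/12000$ contacts in expectation on one of them.*

**Corollary 4.5.** *Under the same parameter conditions, the following hold for worst-case expected cost, with the dimension unrestricted.*

1. *Under $\delta$-SS, $\Omega(\sqrt{\delta/\mu}\,\iota)$ rounds are necessary in either model.*
2. *Suppose the $f_i$ satisfy $\delta$-SS and are $L$-smooth, with $L\ge2\delta$. If all of them, including $f_1$, are accessed only through value and gradient calls, then $\Omega(N_*+\sqrt{L/\mu}\,\iota)$ calls are necessary.*
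3. *For $\mu$-strongly convex averages of $n$ individually $L$-smooth functions with $L\ge2\mu$, the randomized first-order complexity is $\Theta\big(n+n\iota/\log(1+n^{1/4}\sqrt{\mu/L})\big)$.*

**Remark 4.6.** The components in (5) may be non-convex, as the setting of [12] allows. For quadratics this cannot be avoided. Suppose they are convex and satisfy $\delta$-SS, and let $H=\nabla^2f_1+2\delta I$. Then $0\preceq\nabla^2f_i\preceq H\preceq(1+3\delta/\mu)\nabla^2f$. Loopless Katyusha [10], run in the norm of $H$, therefore needs only $\tilde O(n+\sqrt{n\delta/\mu})$ contacts.

## 5 Conclusion

Component and average similarity have the same communication complexity, $\Theta(N_*)$. One method attains it together with the optimal gradient complexity and, under SS, the optimal number of rounds.

Our lower bound needs a very large dimension, and our upper bound exchanges exact real vectors. We leave open a hard instance of polynomial dimension, a matching quantized method, and the complexity under SS for convex non-quadratic components.

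## A Auxiliary Results

**Lemma A.1** ([8]; used for sliding in [9]). *Let $P$ be convex and $L'$-smooth, with minimizer $y^*$. From $x$, run $N$ steps of Nesterov's accelerated method and then $N$ steps of OGM-G. The result $y$ satisfies $\|\nabla P(y)\|\le C_0L'\|x-y^*\|/N^2$ for a universal constant $C_0$.*

**Lemma A.2** ([13, Theorem 5.17]). *There is a universal $c_0>0$ such that the following holds. If $U$ is Haar on $SO(D')$ with $D'\ge4$, and $\phi$ is $\kappa$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(\phi(U)\ge\mathbb E\phi(U)+r)\le e^{-c_0D'r^2/\kappa^2}$ for all $r>0$.*

The next fact is the usual invariance argument for matrix–vector queries; compare [19].

**Lemma A.3.** *Let $U$ be Haar on $SO(D')$. A deterministic procedure adaptively requests at most $D'-2$ products $Uv$ or $U^\top v$. Let $S$ be spanned by the inputs of the first kind and the outputs of the second kind. The answers determine $U|_S$. Given the answers, $U$ is uniform among the rotations with this restriction.*

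*Proof.* We use induction on the number of products. Given the past, $U|_{S^\perp}$ is a uniform isometry of prescribed orientation onto $(US)^\perp$, and the next query is fixed. Its answer reveals only the image of one fixed vector of $S^\perp$, or the preimage of one fixed vector of $(US)^\perp$. By invariance of Haar measure, the conditional law is uniform among the isometries consistent with that answer. Adaptive stopping is handled by splitting on the number of products, since the decision to stop depends only on past answers. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Define

$$F_t=f+\frac{\lambda_t}2\|\cdot-w\|^2,\qquad \Phi_t=A_tF_t(y_t)+\frac{B_t}2\|z_t-u\|^2.$$

Fix $t\ge1$ and write $F=F_{t-1}$, which is $\sigma_t$-strongly convex. Compare $y_t$ with $y_{t-1}$ by convexity and with $u$ by strong convexity, using weights $A_{t-1}$ and $a_t$. By the definition of $x_t$,

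$$\begin{aligned}A_tF(y_t)\le{}&A_{t-1}F(y_{t-1})+a_tF(u)+A_t\langle\nabla F(y_t),y_t-x_t\rangle\\&+a_t\langle\nabla F(y_t),z_{t-1}-u\rangle-\tfrac{a_t\sigma_t}2\|u-y_t\|^2.\end{aligned}\tag{8}$$

The point $z_t$ minimizes

$$\psi(z)=a_t\langle g_t,z-z_{t-1}\rangle+\tfrac{a_t\sigma_t}2\|z-y_t\|^2+\tfrac{B_{t-1}}2\|z-z_{t-1}\|^2,$$

so $\psi(u)=\psi(z_t)+\frac{B_t}2\|u-z_t\|^2$. Since $B_{t-1}\ge1+\mu A_{t-1}$, we also have $\psi(z_t)\ge-\frac{a_t^2}{2B_{t-1}}\|g_t\|^2\ge-\frac{A_t}{2\ell}\|g_t\|^2$. Hence

$$a_t\langle g_t,z_{t-1}-u\rangle-\tfrac{a_t\sigma_t}2\|u-y_t\|^2\le\tfrac{B_{t-1}}2\|z_{t-1}-u\|^2-\tfrac{B_t}2\|z_t-u\|^2+\tfrac{A_t}{2\ell}\|g_t\|^2.\tag{9}$$

The sample in $g_t$ is drawn after $y_t$ is fixed, so $g_t$ has conditional mean $\nabla F(y_t)$. Combining (8) and (9) in expectation gives

$$\mathbb E\Big[A_tF(y_t)+\tfrac{B_t}2\|z_t-u\|^2\Big]\le\mathbb E\Phi_{t-1}+a_tF(u)+A_t\,\mathbb ER_t,\tag{10}$$

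where $R_t=\langle\nabla F(y_t),y_t-x_t\rangle+\frac1{2\ell}\|g_t\|^2$.

To bound $R_t$, let $\xi_t=G(x_t)-\nabla f(x_t)$. Differentiating $P_t$ shows that

$$\nabla F(y_t)+\ell(y_t-x_t)=\nabla P_t(y_t)-[\nabla p_1(y_t)-\nabla p_1(x_t)]-\xi_t.$$

By (3) and $\ell=4\delta_1$, this vector has norm at most $\frac\ell2\|y_t-x_t\|+\|\xi_t\|$. Therefore

$$\begin{aligned}\langle\nabla F(y_t),y_t-x_t\rangle+\tfrac1{2\ell}\|\nabla F(y_t)\|^2&=\tfrac1{2\ell}\|\nabla F(y_t)+\ell(y_t-x_t)\|^2-\tfrac\ell2\|y_t-x_t\|^2\\&\le\tfrac1\ell\|\xi_t\|^2-\tfrac\ell4\|y_t-x_t\|^2.\end{aligned}$$

Apply (2) to both estimators, and use $\|x_t-w\|^2\le2\|y_t-x_t\|^2+2\|y_t-w\|^2$. Since $\ell\ge4\delta$,

$$\mathbb ER_t\le\Big(\frac{2\delta^2}{\ell b}-\frac\ell4\Big)\mathbb E\|y_t-x_t\|^2+\frac{5\delta^2}{2\ell b}\mathbb E\|y_t-w\|^2\le\frac\eta2\,\mathbb E\|y_t-w\|^2.$$

Now $F_{t-1}-\frac\eta2\|\cdot-w\|^2=F_t$, so (10) yields $\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+a_tF_{t-1}(u)$. Summing over $t$ and using $F_m=f$, we obtain

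$$\mathbb E\Big[A_mf(y_m)+\frac{B_m}2\|z_m-u\|^2\Big]\le A_mf(u)+\frac12\Big(1+\sum_{t=1}^ma_t\lambda_{t-1}\Big)\|w-u\|^2.$$

The last parenthesis equals $B_m-\mu A_m=\Lambda A_m$ and lies in $[1,\,1+m\eta A_m]$. Dividing by $A_m$ proves both claims. ∎

### B.2 Proof of Theorem 3.2

**Convergence.** Let $\Psi_j=f(\bar y_j)-f_*+\frac\mu2\|v_j-x_*\|^2$, so that $\Psi_0\le2\Delta$. Condition on the start of epoch $j$, and put

$$u=(1-\tau)\bar y_j+\tau x_*,\qquad v'=\bar y_j+(\bar z_{j+1}-\bar y_j)/\tau,\qquad \alpha=\tau(1-\tau).$$

Then $w_j-u=\tau(v_j-x_*)$ and $\bar z_{j+1}-u=\tau(v'-x_*)$. Strong convexity gives

$$f(u)\le(1-\tau)f(\bar y_j)+\tau f_*-\tfrac{\mu\alpha}2\|\bar y_j-x_*\|^2.$$

We have $\Lambda\tau^2=\mu(1-\tau)$ and $(\Lambda+\mu)\tau^2=\mu(1-\alpha)$. Thus (4) implies

$$\mathbb E\Big[f(\bar y_{j+1})-f_*+\frac\mu2\big((1-\alpha)\|v'-x_*\|^2+\alpha\|\bar y_j-x_*\|^2\big)\Big]\le(1-\tau)\Psi_j.$$

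Since $v_{j+1}=(1-\alpha)v'+\alpha\bar y_j$, convexity of the squared norm gives $\mathbb E\Psi_{j+1}\le(1-\tau)\mathbb E\Psi_j$. Moreover,

$$\frac1{1-\tau}=1+\frac\tau{1-\tau}\ge1+\frac\tau{\sqrt{1-\tau}}=1+\sqrt{\mu/\Lambda}.$$

The choice of $J$ now gives $\mathbb E\Psi_J\le\varepsilon$.

**Cost of an epoch.** From $\ell a_t^2\ge A_t$ we get $\sqrt{A_t}-\sqrt{A_{t-1}}\ge a_t/(2\sqrt{A_t})\ge1/(2\sqrt\ell)$. We also have $\ell a_t^2\ge\mu A_{t-1}^2$. Hence

$$A_t\ge\frac{t^2}{4\ell},\qquad A_t\ge\big(1+\sqrt{\mu/\ell}\big)A_{t-1}.\tag{11}$$

Since $\delta/\sqrt n\le\theta\le\delta$ and $4\delta\le\ell\le4\sqrt n\delta$, the first bound gives $m\le3\sqrt{\ell/\theta}\le6\sqrt n$. An epoch therefore uses at most $n+2mb\le15n$ contacts, in at most $2m+1$ rounds. Furthermore,

$$m\eta\le\frac{5\delta^2m^2}{\ell n}\le\frac{45\delta^2}{n\theta}\le45\theta,\qquad\text{so}\qquad\Lambda\le46\theta.\tag{12}$$

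Put $h=\log(1+\sqrt{\mu/\theta})$. We claim that $m=O(h\sqrt{\ell/\mu})$.

- If $\theta\ge\mu$, this follows from $m\le3\sqrt{\ell/\theta}$ and $h\ge\frac12\sqrt{\mu/\theta}$.
- If $\theta<\mu$, then (11) gives $A_t\ge1/\mu$ within $3\sqrt{\ell/\mu}$ steps. It gives $A_t\ge1/\theta$ within $\lceil2\sqrt{\ell/\mu}\log(\mu/\theta)\rceil$ further steps. The claim follows because $h\ge\log2$ and $\log(\mu/\theta)\le2h$.

**Number of epochs.** By (12) and concavity, $\log(1+\sqrt{\mu/\Lambda})\ge h/7$. The bound $\theta\ge\mu\varepsilon/\Delta$ gives $h\le\log(2\Delta/\varepsilon)\le2\iota$. Thus $J\le16\iota/h$.

If $\theta=\delta/\sqrt n$, then $h=\log(1+\chi)$. Otherwise $h\ge\iota/2$ and $J\le32$. In both cases,

$$nJ=O(N_*),\qquad mJ=O\big(\sqrt{\delta_1/\mu}\,\iota\big),\tag{13}$$

which are the stated bounds on contacts and rounds. ∎

### B.3 Proof of Theorem 3.3

By (12), $P_t$ is $(L+49\delta_1)$-smooth. Let $y^*$ be its minimizer. Starting from $x_t$, Lemma A.1 uses $O(1+\sqrt{L/\delta_1})$ gradients of $f_1$ to find $y_t$ with

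$$\|\nabla P_t(y_t)\|\le\frac{\delta_1}2\|x_t-y^*\|\le\frac{\delta_1}2\|x_t-y_t\|+\frac16\|\nabla P_t(y_t)\|.$$

The second inequality uses $3\delta_1$-strong convexity. Rearranging gives (3).

By (13) and $m\le6\sqrt n$, all local problems together cost $O(mJ+mJ\sqrt{L/\delta_1})=O(N_*+\sqrt{L/\mu}\,\iota)$ calls. The anchors and estimators cost $O(nJ)$ more. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.2

No node belongs to two consecutive groups, so the bilinear terms of $f_i$ act on disjoint pairs of layers. Hence $\|\nabla^2(f_i-Q)\|\le\delta/2$. Averaging gives $\|\nabla^2(f-Q)\|\le\delta/2$, and $\delta$-SS follows.

We have $cq=\sqrt s\,\delta/(2n)\le\delta/4$. Thus $\|\nabla^2Q\|\le c(1+q^2)=\mu+2cq\le3\delta/2$, and each $f_i$ is $2\delta$-smooth.

The average is $f=Q-cq\sum_k\langle x^k,W_kx^{k-1}\rangle$. As each $W_k$ is an isometry,

$$f(x)=\frac{c(1-q)}2\|r_1\|^2+\frac c2\sum_{k=2}^K\|r_k\|^2,\qquad r_1=x^1-\rho W_1e_1,\quad r_k=x^k-qW_kx^{k-1}.$$

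This shows that $f_*=0$ and $f(0)=\Delta$. For $k\ge2$,

$$\|r_k\|^2=q\|x^k-W_kx^{k-1}\|^2+(1-q)\|x^k\|^2-q(1-q)\|x^{k-1}\|^2.$$

Summing over $k$, the quadratic part of $f$ is at least $\frac c2(1-q)^2\|x\|^2=\frac\mu2\|x\|^2$.

Finally, unrolling the residuals and applying Cauchy–Schwarz gives

$$\|x^K-\rho q^{K-1}\bar u\|^2\le\Big(\sum_{k=1}^Kq^{K-k}\|r_k\|\Big)^2\le\Big(\frac1{1-q}+\frac1{1-q^2}\Big)\frac{2f(x)}c\le\frac{4f(x)}{c(1-q)}.$$

The left side is at least $\rho^2q^{2K-2}(1-\langle a,\bar u\rangle^2)$, which proves (6). ∎

### C.2 The Information in a PIFO Call

**Lemma C.1.** *The PIFO answer of node $i$ at $(x,\gamma)$ determines, and is determined by, the products $U_{k,i}x^{k-1}$ for $k\ge1$ and $U_{k,i}^\top x^{k,i}$ for $k\ge2$, taken over the layers with $i\in\mathcal G_k$. This remains true if the coefficient $\delta/2$ in (5) is replaced by any known $\beta>0$.*

*Proof.* The vector $\nabla f_i(x)-\nabla Q(x)$ lists these products, multiplied by $-\beta$, in disjoint blocks. They also determine $f_i(x)$.

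The proximal point solves $(\nabla^2f_i+I/\gamma)y=x/\gamma-\nabla f_i(0)$. The matrix is a direct sum of known scalar blocks and of blocks on the pairs $(x^{k-1},x^{k,i})$ with $k\ge2$. Each of the latter satisfies

$$\begin{pmatrix}\alpha I&-\beta U_{k,i}^\top\\-\beta U_{k,i}&\alpha'I\end{pmatrix}^{-1}=\frac1{\alpha\alpha'-\beta^2}\begin{pmatrix}\alpha'I&\beta U_{k,i}^\top\\\beta U_{k,i}&\alpha I\end{pmatrix}$$

with known $\alpha,\alpha'>0$. A unique proximal point exists exactly when $\alpha\alpha'>\beta^2$ in every such block, and this does not depend on the rotations.

If $i\notin\mathcal G_1$, then $\nabla f_i(0)=0$. Otherwise $\nabla f_i(0)=-\beta V_{1,i}x^0$, which lies in a scalar block because $i\notin\mathcal G_2$. In either case the listed products determine $y$. ∎

### C.3 Proof of Lemma 4.3

We reveal one layer at a time, as in lower bounds for pointer chasing [16]. Here the pointer is a unit vector, and we track its conditional second moment.

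Fix $\omega=(j_1,\dots,j_K)$. Append $K$ contacts with $j_1,\dots,j_K$, all with empty replies. Let $t_0=0$ and $t_k=\min\{t>t_{k-1}:i_t=j_k\}$. These times are finite, and $\omega$ fails to be a subsequence of $(i_1,\dots,i_T)$ exactly when $t_K>T$.

Let $\Pi_k$ be the list of replies before contact $t_k$, and let $Z_k$ consist of all rotations in layers below $k$. Replies determine the later choices of nodes. Hence the fields $\mathcal H_k=\sigma(\Pi_k,Z_k)$ increase with $k$. For the same reason, $\Pi_k$ equals a possible value $\pi$ exactly when the list of replies begins with $\pi$.

Put $u_0=e_1$ and

$$u_k=V_{k,j_k}u_{k-1},\qquad\Sigma_k=\mathbb E[u_ku_k^\top\mid\mathcal H_k],\qquad\nu_k=\|\Sigma_k\|\in(0,1].$$

The vector $a\mathbf 1\{t_K>T\}$ is $\mathcal H_K$-measurable, and $u_K=u_\omega$. The expectation in the lemma is therefore at most $\mathbb E\nu_K$.

Node $j_1$ is not contacted before $t_1$. So $U_{1,j_1}$ is independent of $\mathcal H_1$, and $\nu_1=1/D$. It now suffices to prove, for $D\ge4MT+4$ and $1\le k<K$, that

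$$\mathbb E\nu_{k+1}\le C_1\big(\mathbb E\nu_k+1/D\big),\qquad C_1=C_1(n,K,T,M).\tag{14}$$

Write $j=j_{k+1}$, $U=U_{k+1,j}$ and $D'=D_{k+1}\ge D$. The vector $u_k$ is $\mathcal H_{k+1}$-measurable, and

$$\nu_{k+1}=\big\|\mathbb E[Uu_ku_k^\top U^\top\mid\mathcal H_{k+1}]\big\|.\tag{15}$$

Consecutive groups are disjoint. Together with the definition of $t_{k+1}$, this gives:

> $(\ast)$ Node $j$ holds no rotation of layer $k$, and it is not contacted at times $t_k,\dots,t_{k+1}-1$.

**The oracle model.** By Lemma C.1, the replies in $\Pi_{k+1}$ involve at most $2MT$ products with $U$ or $U^\top$. Fix all other rotations and apply Lemma A.3. It gives a subspace $S$ with $\dim S\le2MT$; let $P_S$ be the orthogonal projection onto $S$. The resulting conditional law of $U$ depends only on $\Pi_{k+1}$, so it is also the law of $U$ given $\mathcal H_{k+1}$.

Under this law, $Uu_k=UP_Su_k+\zeta$. The first term is known. The second is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $D/2$. By (15),

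$$\nu_{k+1}\le\|P_Su_k\|^2+2/D.$$

By $(\ast)$, $S$ is already determined by $\Pi_k$. Hence $\mathbb E[\|P_Su_k\|^2\mid\mathcal H_k]=\operatorname{tr}(P_S\Sigma_k)\le2MT\nu_k$. This proves (14).

**The bit model.** Let $X$ collect the rotations of node $j$, and let $Y$ collect all the others. Each reply depends only on its sender's rotations and on earlier replies. Thus $\{\Pi_k=\pi\}$ is the intersection of an event about $X$ and an event about $Y$. Since $Z_k$ consists of coordinates of $X$ and of $Y$, the variables $X$ and $Y$ are independent given $\mathcal H_k$.

By $(\ast)$, $\mathcal H_{k+1}\subseteq\sigma(\mathcal H_k,Y)$. Consequently $U$ is independent of $\mathcal H_{k+1}$ given $\mathcal H_k$.

Let $v$ be an $\mathcal H_{k+1}$-measurable top unit eigenvector of the matrix in (15). From now on condition on $Z_k$, which leaves $U$ Haar distributed. The list $\Pi_k$ has at most $2^{MdT}$ values. For each value $\pi$ of positive probability and each deterministic matrix $R$, define

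$$\phi_\pi(R)=\big(\mathbb E[\langle v,Ru_k\rangle^2\mid\Pi_k=\pi]\big)^{1/2}.$$

The conditional independence gives

$$\mathbb E\nu_{k+1}=\mathbb E\langle v,Uu_k\rangle^2=\mathbb E\,\phi_{\Pi_k}(U)^2.$$

Each $\phi_\pi$ is a seminorm, and $\phi_\pi(R)^2\le\operatorname{tr}(R\Sigma_k(\pi)R^\top)\le\nu_k(\pi)\|R\|_F^2$. So $\phi_\pi$ is $\sqrt{\nu_k(\pi)}$-Lipschitz. For fixed $\pi$, the Haar average of $\phi_\pi^2$ is $1/D'$, so the Haar average of $\phi_\pi$ is at most $D^{-1/2}$. Define

$$\Xi=\max_\pi\frac{(\phi_\pi(U)-D^{-1/2})_+^2}{\nu_k(\pi)},\qquad r_0=\frac{MTKs^K}{c_0}.$$

Lemma A.2, a union bound and $d\le Ks^KD$ give, for $r>0$,

$$\mathbb P(\Xi>r)\le2^{MdT}e^{-c_0Dr}\le e^{-c_0D(r-r_0)}.$$

Integrating yields $\mathbb E(\Xi-r_0)_+\le1/(c_0D)$. Since $\nu_k\le1$,

$$\phi_{\Pi_k}(U)^2\le\frac2D+2\nu_k\Xi\le\frac2D+2r_0\nu_k+2(\Xi-r_0)_+.$$

The number $r_0$ does not depend on $D$. Taking expectations, also over $Z_k$, proves (14). ∎

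### C.4 Proof of Theorem 4.4

Choose

$$K=1+\Big\lfloor\frac{\log(\Delta/(8\varepsilon))}{2\log(1/q)}\Big\rfloor,\qquad T=\Big\lfloor\frac{sK}{44}\Big\rfloor,\qquad D\ge64s^KC,$$

with $C$ from Lemma 4.3. Then $\Delta q^{2K-2}\ge8\varepsilon$.

Suppose that an algorithm makes at most $sK/176$ contacts in expectation on every instance. By Markov's inequality, it stops within $T$ contacts with probability at least $3/4$. Truncate or pad it to exactly $T$ contacts. Let $a=\hat x^K/\|\hat x^K\|$ if it has stopped with $\hat x^K\ne0$, and let $a$ be a fixed unit vector otherwise.

Let $\mathcal W$ be the set of words that are subsequences of $(i_1,\dots,i_T)$. On every run,

$$|\mathcal W|\le\binom TK\le(eT/K)^K\le(s/16)^K.$$

By (7), orthonormality and Cauchy–Schwarz,

$$|\langle a,\bar u\rangle|\le\sqrt{|\mathcal W|/s^K}+\sqrt\Gamma\le\frac14+\sqrt\Gamma,\qquad\Gamma:=\sum_{\omega\notin\mathcal W}\langle a,u_\omega\rangle^2.$$

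Lemma 4.3, applied for each value of the seed, gives $\mathbb E\Gamma\le s^KC/D\le1/64$. Thus $\Gamma\le1/16$ with probability at least $3/4$.

With probability at least $1/2$, therefore, the algorithm has stopped and $|\langle a,\bar u\rangle|\le1/2$. By (6) and $f\ge0$,

$$\mathbb Ef(\hat x)\ge\frac12\cdot\frac\Delta2q^{2K-2}\cdot\frac34\ge\frac32\varepsilon.$$

Some fixed choice of rotations then violates the accuracy requirement. Hence a successful algorithm needs more than $sK/176$ expected contacts on some instance.

It remains to estimate $K$. Since $s\ge n/4$,

$$q^{-1/2}-q^{1/2}=\sqrt{\frac{2n\mu}{\sqrt s\,\delta}}\le2\chi.$$

So $q^{-1/2}\le1+2\chi\le(1+\chi)^2$, and $\log(1/q)\le4\log(1+\chi)$. Also $\log(\Delta/(8\varepsilon))\ge\iota/2$ because $\varepsilon\le\Delta/64$. It follows that

$$K\ge\max\Big\{1,\frac\iota{16\log(1+\chi)}\Big\}\ge\frac{N_*}{17n},$$

and $sK/176\ge N_*/12000$. ∎

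### C.5 Proof of Corollary 4.5

For three nodes and similarity parameter $\delta'\ge\mu$, Theorem 4.4 gives a lower bound of $\Omega(\sqrt{\delta'/\mu}\,\iota)$ contacts. Denote that instance by $(Q,\tilde f_2,\tilde f_3)$ and its average by $\tilde f$.

**Part 1.** Take $\delta'=\delta$ and budget $nM$. Among the $n$ nodes, give $Q+\frac n{3s}(\tilde f_2-Q)$ to every node of $\mathcal G_1$ and $Q+\frac n{3s}(\tilde f_3-Q)$ to every node of $\mathcal G_2$. Give $Q$ to the rest.

The average is $\tilde f$. We have $\|\nabla^2(f_i-Q)\|\le2\delta/3$ and $\|\nabla^2(\tilde f-Q)\|\le\delta/3$, so $\delta$-SS holds. One round can be simulated by two contacts of budget $nM$ in the three-node instance, one for each group. In the oracle model this simulation uses Lemma C.1. The round bound follows.

**Part 2.** The components (5) are $L$-smooth, so Theorem 4.4 gives $\Omega(N_*)$ calls. Next take $\delta'=L/2$ and give the $L$-smooth function $\tilde f$ to all $n$ nodes. SS holds trivially. Each value and gradient call is simulated by two contacts in the three-node instance, which gives $\Omega(\sqrt{L/\mu}\,\iota)$ calls. The larger of the two bounds is at least half their sum.

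**Part 3.** For the lower bound, apply Theorem 4.4 with $\delta=L/2$. For the upper bound, $L$-smooth components satisfy $L$-AveSS, because a variance is at most the corresponding second moment. Apply Theorem 3.3 with $\delta=L$, where $N_*\ge n^{3/4}\sqrt{L/\mu}\,\iota$ absorbs the second term. Changing $\delta$ by a factor of two changes $N_*$ by at most a constant factor, so the bounds match. ∎
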